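\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{float}
\usepackage{secdot}
\newtheorem{theorem}{Theorem}
\newcommand{\PP}{\mathbb{P}}

\begin{document}

\title{Hub Model Identifiability from a Random Graph}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Hub Model of Zhao and Weko explains an observed group as the choice of a hidden leader. Their main theorem says that, when relationships are symmetric, the distribution of the group determines the parameters. Their proof expands three mixture probabilities and eliminates the unknown products between them. We replace this calculation by one observation: the group is the closed neighborhood of a random node in a random graph, and whether it lies inside a given pair does not depend on the edge joining that pair. The argument also shows what the theorem must assume about nodes that never lead. The original statement holds when there is at most one such node and is false otherwise. In every case we identify all the parameters on which the distribution depends.
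\end{abstract}

{\bf Keywords:} Hub Model, grouped data, identifiability, Bernoulli mixture, random graph.

\section{INTRODUCTION}

A weighted network on $V=\{1,\dots,n\}$ is specified by a matrix $A$ of pairwise relationship strengths. Often $A$ cannot be measured, and one sees only which individuals gather together. Zhao and Weko \cite{ZW16,ZW19} connect such observations to the network through the \textit{Hub Model}, in which a leader is drawn from a distribution $\rho$ and invites the other nodes according to its row of $A$. The leader is not recorded, so one must ask whether $\{A,\rho\}$ can be recovered. Theorem 1 of \cite{ZW16} asserts that it can when $A$ is symmetric with off-diagonal entries below one. Our equation numbers and comments on that theorem refer to the arXiv version.

Later work on the symmetric model quotes the theorem \cite{WZ18,Zhao18}. Zhao, Bickel and Weko \cite{ZBW20} treat asymmetric matrices by adding groups of size three and solving $2\times2$ linear systems; see also \cite{He24}. They require that any two leaders be distinguished by a node that never leads, so their result does not contain the symmetric one. The calculation in \cite{ZW16} is the simplest earlier proof that we know.

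This note gives a proof without the calculation. Symmetry allows the decisions ``$x$ invites $y$'' and ``$y$ invites $x$'' to be made by a single coin. That coin is independent of the observable event that the group lies inside $\{x,y\}$, and on this event the group shows how the coin fell. The use of groups of size one and two, and the resulting formulas for the parameters, are due to Zhao and Weko. Random graphs with independent edges are standard \cite{Gilbert59}, as is conditioning to remove nuisance parameters \cite{Andersen70}. Our contribution is the derivation, along with the sharp form of the statement.

Section \ref{S:Data} fixes notation and recalls the existing argument. Section \ref{S:Model} defines the model, shows by example that the statement needs a qualification, and proves the theorem. Section \ref{S:Discussion} discusses the hypotheses.

\section{GROUPED DATA}\label{S:Data}

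\subsection{Data Structure}

A \textit{group} is a random nonempty set $G\subseteq V$. We write groups as sets, where \cite{ZW16} uses their indicator vectors. A dataset consists of independent copies of $G$, so identifiability concerns the distribution of one group.

\subsection{Existing Method}

Equations (8)--(11) of \cite{ZW16} recover $A_{xy}$ in four steps. The probabilities of $\{x\}$, $\{y\}$ and $\{x,y\}$ are expanded from the mixture likelihood. The two singleton equations are divided by $1-A_{xy}$ to isolate two unknown products. These products are substituted into the equation for the pair. The resulting relation, which involves the odds $A_{xy}/(1-A_{xy})$, is solved for $A_{xy}$. Once $A$ is known, $\rho$ is read from the singletons.

Our proof replaces the four steps by one use of independence and recovers $\rho$ in the same way. It relies on no result from the papers cited.

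\section{HUB MODELS}\label{S:Model}

\subsection{Generating Mechanism}

A \textit{parameter set} $\{A,\rho\}$ consists of a matrix $A\in[0,1]^{n\times n}$ with unit diagonal and a probability vector $\rho$ on $V$. It produces a group as follows.
\begin{enumerate}
\item A hub $S\in V$ is drawn with $\PP(S=i)=\rho_i$.
\item Given $S=i$, each node $j$ joins $G$ with probability $A_{ij}$, independently of the others. In particular, $S\in G$.
\end{enumerate}
We write $\PP(g|A,\rho)$ for the probability that $G=g$. This is the distribution in equation (4) of \cite{ZW16}.

\subsection{Ensuring Identifiability}

Identifiability means that
\begin{equation}\label{E:Ident}
\PP(g|A,\rho)=\PP(g|A^*,\rho^*)\ \text{ for all } g\quad\Longrightarrow\quad A=A^*,\ \rho=\rho^*.
\end{equation}
Theorem 1 of \cite{ZW16} asserts \eqref{E:Ident} for symmetric $A$ and $A^*$ with off-diagonal entries below one, and states no condition on $\rho$. Table \ref{T:Example} shows that a condition is needed. There node 1 is always the hub, and $G$ is uniform on the four sets containing it, whatever the value of $a\in[0,1)$.

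\begin{table}[H]
\centering
\begin{tabular}{|c|c|ccc|}
\hline
$i$ & $\rho_i$ & $A_{i1}$ & $A_{i2}$ & $A_{i3}$\\
\hline
1 & 1 & 1 & $1/2$ & $1/2$\\
2 & 0 & $1/2$ & 1 & $a$\\
3 & 0 & $1/2$ & $a$ & 1\\
\hline
\end{tabular}
\caption{A Symmetric Model in Which One Entry Cannot Be Recovered}
\label{T:Example}
\end{table}

In general, if $x\ne y$ and $\rho_x=\rho_y=0$, the mechanism never uses $A_{xy}$, and formula (11) of \cite{ZW16} reads $0/0$. Every other parameter is identified.

\begin{theorem}\label{T:Main}
Let $\{A,\rho\}$ and $\{A^*,\rho^*\}$ be parameter sets with $A$ and $A^*$ symmetric and $A_{ij}<1$ for all $i\ne j$. Suppose that $\PP(g|A,\rho)=\PP(g|A^*,\rho^*)$ for all $g$. Then $\rho=\rho^*$, and $A_{xy}=A^*_{xy}$ whenever $\rho_x>0$ or $\rho_y>0$. In particular, $\{A,\rho\}=\{A^*,\rho^*\}$ if at most one entry of $\rho$ is zero.
\end{theorem}

\begin{proof}
Join each unordered pair $\{i,j\}$ by an edge with probability $A_{ij}$, independently of the other pairs and of the hub $S$. Then $S$ together with its neighbors is a group $G$ from the Hub Model.

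For $x\ne y$, the event $G\subseteq\{x,y\}$ says that the hub lies in this pair and has no neighbor outside it. This event does not involve the edge $xy$. When it occurs, $G=\{x,y\}$ exactly if that edge is present. Likewise, $G=\{x\}$ exactly if $S=x$ and $x$ is isolated. By independence,
\begin{align}
\PP(G=\{x,y\})&=A_{xy}\,\PP(G\subseteq\{x,y\}),\label{E:Pair}\\
\PP(G=\{x\})&=\rho_x\,\PP(x\text{ is isolated}),\label{E:Single}
\end{align}
and the same identities hold for $\{A^*,\rho^*\}$.

Let $\rho_x>0$. No edge at $x$ is certain under $A$, so $\PP(G\subseteq\{x,y\})\ge\PP(G=\{x\})>0$, and \eqref{E:Pair} gives $A_{xy}=A^*_{xy}$ for all $y\neq x$. Hence $x$ is isolated with the same positive probability in both models, and \eqref{E:Single} gives $\rho_x=\rho^*_x$. These entries already sum to one, so $\rho=\rho^*$.
\end{proof}

\paragraph{Remarks}
\begin{enumerate}
\item Theorem \ref{T:Main} covers every $\{A,\rho\}$ for which the original statement is true, since two zero entries of $\rho$ always leave an entry of $A$ free. Weko and Zhao \cite[Section 2.5]{WZ18} note that such entries do not affect the likelihood, and set them to zero by convention. Under that convention, Theorem \ref{T:Main} gives \eqref{E:Ident} for every $\rho$.

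\item Identities \eqref{E:Pair} and \eqref{E:Single} were obtained without division and hold for every symmetric parameter set. This is why the hypothesis $A^*_{ij}<1$ of \cite{ZW16} could be omitted. The conditions in \cite{ZBW20} are one-sided in the same sense.

\item When $\rho_x+\rho_y>0$, identity \eqref{E:Pair} says that
\[
A_{xy}=\PP\big(x\text{ and }y\text{ are both present}\;\big|\;\text{nobody else is present}\big).
\]
This is formula (11) of \cite{ZW16}, read as a conditional probability. Consequently, given that exactly $m$ groups of a sample lie inside $\{x,y\}$, the number equal to $\{x,y\}$ is binomial with parameters $m$ and $A_{xy}$.
\end{enumerate}

\section{DISCUSSION}\label{S:Discussion}

\subsection{Symmetry}

Without symmetry each pair needs two coins, one for each direction. The event $G\subseteq\{x,y\}$ is still independent of both, but the hub decides which coin is used. Provided this event has positive probability,
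\[
\PP\big(G=\{x,y\}\mid G\subseteq\{x,y\}\big)=wA_{xy}+(1-w)A_{yx},
\qquad w=\PP\big(S=x\mid G\subseteq\{x,y\}\big).
\]
The weight $w$ refers to the hidden hub. Symmetry makes its value irrelevant, which is why the proof never has to separate the cases $S=x$ and $S=y$.

\subsection{Entries Equal to One}

The bound $A_{ij}<1$ is used only to give each node a chance of being isolated. It cannot simply be deleted, even when $\rho$ is positive. Let $n=4$, let $\rho$ be uniform, and let $A$ be the $0$--$1$ adjacency matrix of a four-cycle with ones added on the diagonal. The group consists of every node except the one opposite the hub, so it is uniform on the four triples. All three labeled four-cycles therefore give the same distribution. This example is known from the reconstruction of graphs from their closed neighborhoods; see \cite{Borgwardt25}.

\section{CONCLUSION}

A symmetric Hub Model displays one closed neighborhood of a random graph. A group lying inside a pair reveals the edge of that pair without biasing it, which identifies the relationship strengths. The singletons then identify the hub probabilities. The only entries left undetermined are those between two nodes that never lead, and these have no effect on the data.

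\end{document}
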